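\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{A Local Search Filter for Exact Binary Quadratic Optimization\\ in Polynomial Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Binary quadratic optimization includes MaxCut, Max-2-SAT and MIMO detection. It is a long-standing question how much faster than enumeration it can be solved when memory is polynomially bounded. We give a deterministic exact algorithm that uses polynomial space and, up to a polynomial factor, time $2^{n-\Omega(n/(\log d\log\log d))}$, provided that the quadratic coefficients are integers whose absolute values sum to at most $dn$, where $d\ge16$. In particular, MaxCut on every unweighted graph with $n$ nodes is solved in polynomial space and time $2^{n-\Omega(n/(\log n\log\log n))}$. To our knowledge, the best previous saving in the exponent with polynomial space was of order $n\log d/d$, which on dense graphs amounts to a polynomial factor. The algorithm uses a local search filter to discard whole subcubes. Its neighborhoods come from a multiscale partition, and its analysis rests on a monotone coupling of product distributions. When a suitable block of the coefficient matrix has linear stable rank, the same method runs in time $(2-\varepsilon)^n$ without any integrality assumption.
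\end{abstract}

\section{Introduction}
We study the exact solution of the binary quadratic problem
\begin{equation}\label{prob}
\max_{x}\quad f(x)=\sum_{i<j}a_{ij}x_ix_j+\sum_{i}b_ix_i,\qquad \text{s.t.}\quad x\in\B_n=\{-1,1\}^n,
\end{equation}
with rational coefficients. MaxCut and Max-2-SAT have this form, and bisection and Cheeger cut problems reduce to it. Logarithms are to base $2$, and $O^*(\cdot)$ hides a factor polynomial in the input length.

Enumeration solves \eqref{prob} in time $O^*(2^n)$ and polynomial space. For polynomially bounded integer coefficients, Williams \cite{williams} reduced the time to $O^*(2^{\omega n/3})$, where $\omega$ is the exponent of matrix multiplication. His method stores matrices of exponential size. Whether time $(2-\varepsilon)^n$ is possible in polynomial space is a well-known open problem \cite{woeginger,golovnev}. On dense instances, we know of no earlier polynomial-space algorithm that improves on enumeration by more than a polynomial factor in the worst case.

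In practice, \eqref{prob} is usually attacked by local search, which needs very little memory. A recent example is the Monte Carlo policy gradient method (MCPG) of Chen, Chen, Li, Ao and Wen \cite{mcpg}. It draws points from a product distribution and passes them through a \emph{filter function}, which maps each point to the best point of a neighborhood. They bound the rank of the filtered point when the neighborhoods are uniformly random sets. This raises the question of what a filter can prove when its neighborhoods are adapted to the instance. We show that it can provably accelerate the search for a global optimum.

\subsection{Our contributions}
\begin{itemize}
\item \textbf{A nearly linear saving in the exponent.} Suppose that the $a_{ij}$ are integers and $\sum_{i<j}|a_{ij}|\le dn$ with $d\ge16$. Theorem~\ref{thm:main} solves \eqref{prob} deterministically in polynomial space and time
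\[
O^*\Big(2^{\,n-\frac{cn}{\log d\,\log\log d}}\Big),
\]
where $c>0$ is an absolute constant. With polynomially bounded integer weights, this gives time $2^{n-\Omega(n/(\log n\log\log n))}$ for MaxCut, Max-2-SAT, minimum bisection and Cheeger cuts.

\item \textbf{A filter that discards subcubes.} We construct neighborhoods in which a majority of the variables usually suffices to certify that the filter improves a point. The bound on the points that escape this test (Lemma~\ref{lem:survive}) places no condition on the terms inside each block of variables.

\item \textbf{A linear saving under a spectral condition.} If a suitable off-diagonal block of $(a_{ij})$ has stable rank $\Omega(n)$, the time becomes $O^*((2-\varepsilon)^n)$ and integrality is not needed (Theorem~\ref{thm:stable}). With high probability, this covers MIMO detection over a square Gaussian channel for every received signal.
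\end{itemize}
We do not reach $(2-\varepsilon)^n$ in the worst case. Our constants are also far too small for computation, so the results are purely asymptotic.

\subsection{Comparison with other exact methods}
Earlier polynomial-space algorithms rely on sparsity. For average degree $d$, the algorithms of Scott and Sorkin \cite{scott} and of Chen and Santhanam \cite{santhanam} save $\Omega(n/d)$ in the exponent. Golovnev and Kutzkov \cite{golovnev} save $\Omega(n\log d/d)$ by means of graph separators. For unweighted instances, Theorem~\ref{thm:main} replaces the denominator $d/\log d$ by $\log d\log\log d$.

Other results change the resources or the problem. The recent Max-$k$-SAT algorithm of Alman, Li, Pant, Pratt and Williams \cite{alman} works with an auxiliary hypergraph of exponential size. Hirsch \cite{hirsch} beats enumeration by local search but returns a near-optimal point. Semi-random instances are treated in \cite{semirandom}.

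Several ingredients of our method have precedents. The filter function is taken from \cite{mcpg}, although we use no policy gradient. Local conditions at a solution drive the $k$-SAT algorithm of Paturi, Pudl\'ak and Zane \cite{ppz}. Assigning each point to the first nearby center in a random list is the rule of C\u{a}linescu, Karloff and Rabani \cite{ckr}. Merging partial solutions that act identically across a cut is standard, as in \cite{buixuan}. Finally, Lemma~\ref{lem:survive} is a discrete, quantitative relative of Minty's observation \cite{minty} that the graph of a monotone map is disjoint from its antidiagonal translates.

\subsection{Organization}
Section~\ref{sec:model} reduces \eqref{prob} to a two-block model. Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:theory} analyzes it. Applications are given in Section~\ref{sec:app}, and Section~\ref{sec:con} concludes.

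\section{A two-block model}\label{sec:model}

\subsection{Reduction to two blocks}
Fix the constant $B=28800$. For a positive integer $q$, put $k=3Bq$ and consider
\begin{equation}\label{two}
\max_{x\in\B_k,\;y\in\B_q}\quad F(x,y)=g(x)+h(y)+\ip{x}{v(y)}.
\end{equation}
Here $g:\B_k\to\mathbb Q$, $h:\B_q\to\mathbb Q$ and $v:\B_q\to\mathbb Q^k$ are arbitrary functions computable in polynomial time. We call $v(y)$ the \emph{field} of $y$.

\begin{lemma}\label{lem:reduce}
Suppose that the $a_{ij}$ are integers with $\sum_{i<j}|a_{ij}|\le dn$, and that $q=\lfloor n/(6B+2)\rfloor\ge1$. Then \eqref{prob} splits into $2^{n-k-q}$ problems \eqref{two}, in each of which $v(y)\in\mathbb Z^k$ and $\norm{v(y)}_\infty\le4d$ for all $y$.
\end{lemma}
\begin{proof}
Set $a_{ji}=a_{ij}$. The weighted degrees $\sum_{j\ne i}|a_{ij}|$ add up to at most $2dn$, so at least $n/2$ of them are at most $4d$. Since $k+q\le n/2$, we can choose disjoint blocks $x$ and $y$ of sizes $k$ and $q$ among these variables. Fix the remaining variables in all possible ways. Each restriction has the form \eqref{two} with $v(y)_i=\sum_ja_{ij}y_j$, where $j$ runs over the second block.
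\end{proof}

\subsection{Prototype algorithm}
Suppose that $\B_q$ is partitioned into \emph{cells}, and let $C(y)$ be the cell of $y$. The neighborhoods $\{x\}\times C(y)$ define a filter function in the sense of \cite{mcpg}:
\[
T(x,y)=(x,\hat y),\qquad \hat y\in\mathop{\arg\max}_{y'\in C(y)}F(x,y').
\]
The filter cannot improve a global maximizer. Hence it suffices to enumerate the points that $T$ does not improve. Applying $T$ to every point would be slower than enumeration, but two kinds of cells allow a shortcut.
\begin{enumerate}
\item If the field is constant on a cell, only a maximizer of $h$ in the cell matters. One pass over $x$ then serves the whole cell.
\item If the fields in a cell are numerous and roughly equidistant, then $T$ improves almost every point by a wide margin. A small part of $x$ can rarely cancel this margin, so we need not enumerate that part.
\end{enumerate}
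We will find a partition in which almost every $y$ lies in a cell of one of these kinds, and in which there are few cells of the first kind. The partition is too large to store, so it must also have a short description.

\section{A filtered enumeration method}\label{sec:alg}
The method has two positive integer parameters. The parameter $s$ is the number of bits to be saved, and $L$ is the number of scales. Put
\[
R=1280^2s,\qquad A=2^{9s},\qquad P=2^R\binom{k+R}{R},\qquad K=A^2PB,
\]
and let $\gamma_\ell=2^{L-\ell}$ for $0\le\ell\le L$. Unmarked vector norms are Euclidean.

\begin{assumption}\label{asm}
We have $K^{L+1}\le2^{q/2}$, and $\norm{v(y)-v(y')}^2\le\gamma_0^2R$ for all $y,y'\in\B_q$.
\end{assumption}
The first condition implies $s\le q/2$ and $L\le q$. We choose $s$ and $L$ in Section~\ref{sec:time}.

\subsection{Construction of the neighborhoods}
Split $\{1,\dots,k\}$ into $B$ blocks $I_1,\dots,I_B$ of size $3q$. Identify $\B_q$ with the finite field $\mathbb F_{2^q}$, and list its elements as $e_1,e_2,\dots$. A \emph{seed} $(\alpha,\beta)\in\mathbb F_{2^q}^2$ defines the \emph{centers}
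\[
y_j=\alpha e_j+\beta,\qquad 1\le j\le K^L.
\]
For a uniformly random seed, the centers are uniform and pairwise independent.

We say that $y$ is \emph{covered at level $\ell$} if
\begin{equation}\label{cover}
\norm{v(y)-v(y_j)}^2\le\gamma_\ell^2R\quad\text{for some } j\le K^\ell.
\end{equation}
By Assumption~\ref{asm}, every $y$ is covered at level $0$.

\begin{definition}[Cells]\label{def:cells}
Given $y$, let $\ell\le L$ be the largest level at which it is covered, and let $j$ be the smallest index satisfying \eqref{cover} at that level. Write
\[
\frac{v(y)-v(y_j)}{\gamma_\ell}=u+w(y),
\]
where $u\in\mathbb Z^k$ is obtained by rounding each coordinate of the left side toward zero. Let $I$ be the first of $I_1,\dots,I_B$ with $\norm{w(y)_I}^2\le R/B$. The \emph{label} of $y$ is $(\ell,j,u,I)$. A \emph{cell} is a nonempty set consisting of all points with a given label. It is \emph{terminal} if $\ell=L$.
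\end{definition}

Rounding toward zero gives $\norm{u}^2\le R$ and $\norm{w(y)}^2\le R$. In particular, the block $I$ exists. For $y,y'$ in a cell with label $(\ell,j,u,I)$, we have
\begin{equation}\label{geom}
\begin{gathered}
v(y')-v(y)=\gamma_\ell\,\big(w(y')-w(y)\big),\\
\norm{w(y)}_\infty\le1,\qquad \norm{w(y)}^2\le R,\qquad \norm{w(y)_I}^2\le R/B.
\end{gathered}
\end{equation}
Since $u$ is integral, $\norm{u}_1\le\norm{u}^2\le R$. There are at most $\binom{k+R}{R}$ choices for its absolute values and $2^R$ choices for its signs. Therefore
\begin{equation}\label{count}
\text{there are at most }K^\ell PB\text{ cells of level }\ell.
\end{equation}
Given the seed, the label of $y$ and the vector $w(y)$ can be computed in time $O^*(2^{q/2})$ and polynomial space.

\begin{definition}[Crowded cells]
Two points $y,y'$ of a nonterminal cell $C$, possibly equal, are \emph{close} if $\norm{w(y)-w(y')}^2\le R/4$. Let $\pi(C)$ be the probability that two independent uniform points of $C$ are close. The cell is \emph{crowded} if $\pi(C)>2^{-8s}$.
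\end{definition}

\subsection{The filter on subcubes}
Let $C$ be a nonterminal cell with level $\ell$ and block $I$, and put $J=\{1,\dots,k\}\setminus I$. For $y,y'\in C$, define
\begin{align*}
\Delta_J(x_J;y,y')&=\frac{h(y')-h(y)}{\gamma_\ell}+\ip{x_J}{w(y')_J-w(y)_J},\\
\Delta_I(x_I;y,y')&=\ip{x_I}{w(y')_I-w(y)_I}.
\end{align*}
By \eqref{geom}, these two terms make up the gain of a local move:
\begin{equation}\label{gain}
F(x,y')-F(x,y)=\gamma_\ell\big(\Delta_J(x_J;y,y')+\Delta_I(x_I;y,y')\big).
\end{equation}

\begin{definition}[Tests]\label{def:tests}
Fix $y\in C$, and let $y'$ be uniform in $C$. A partial assignment $x_J$ \emph{survives} for $y$ if
\[
\Pb_{y'}\big(\Delta_J(x_J;y,y')>64s\big)\le2^{-8s}.
\]
A partial assignment $x_I$ is \emph{exceptional} for $y$ if
\[
\Pb_{y'}\big(\Delta_I(x_I;y,y')<-64s\big)>2^{-8s}.
\]
\end{definition}
Each test is carried out exactly by running over all $y'\in\B_q$ and recomputing their labels. This takes time $O^*(2^{2q})$ and polynomial space.

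\subsection{Algorithm framework}
Algorithm~\ref{alg} combines these steps. It keeps only the best point evaluated so far.

\begin{algorithm}[ht]
\caption{Filtered enumeration}\label{alg}
\KwIn{problem \eqref{two} and parameters $s,L$ satisfying Assumption~\ref{asm}}
Try all seeds, and fix one that minimizes the number of points in crowded cells\;
\For{$y\in\B_q$}{
 \eIf{$C(y)$ is terminal}{
  if $y$ is the first maximizer of $h$ in $C(y)$, evaluate $F(x,y)$ for all $x$\;
 }{
  for each $x_J$ that survives for $y$, evaluate $F(x,y)$ for all $x_I$\;
  for each $x_I$ that is exceptional for $y$, evaluate $F(x,y)$ for all $x_J$\;
 }
}
\textbf{return} the best evaluated point\;
\end{algorithm}

\begin{proposition}\label{prop:correct}
Algorithm~\ref{alg} evaluates every maximizer $(x,y)$ of $F$ for which $C(y)$ is nonterminal. If $v$ takes values in $\mathbb Z^k$, it returns a maximizer of $F$.
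\end{proposition}
\begin{proof}
Suppose that $C(y)$ is nonterminal and $(x,y)$ is not evaluated. Then $\Delta_J>64s$ for more than a $2^{-8s}$ fraction of the points $y'\in C(y)$, while $\Delta_I<-64s$ for at most that fraction. Hence some $y'$ has $\Delta_J+\Delta_I>0$. By \eqref{gain}, $(x,y)$ is not a maximizer.

Now let $v$ be integral, and let $(x,y)$ be a maximizer with $C(y)$ terminal. Since $\gamma_L=1$, we have $w=0$ on $C(y)$, so $v$ is constant there. Replacing $y$ by the first maximizer of $h$ in $C(y)$ gives a maximizer of $F$ that is evaluated.
\end{proof}

\section{Theoretical analysis}\label{sec:theory}
We first show that the tests discard almost all points over a cell that is not crowded. We then show that crowded cells are rare for some seed. Assumption~\ref{asm} is in force until the parameters are chosen.

\subsection{Properties of the filter}

\begin{lemma}\label{lem:exc}
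For every $y$ in a nonterminal cell, at most a $2^{-s}$ fraction of the assignments $x_I$ is exceptional.
\end{lemma}
\begin{proof}
Fix $y'\in C(y)$. By \eqref{geom}, $\norm{w(y')_I-w(y)_I}^2\le4R/B$. For uniform $x_I$, Hoeffding's inequality gives
\[
\Pb_{x_I}(\Delta_I<-64s)\le\exp\left(-\frac{(64s)^2B}{8R}\right)=e^{-9s}\le2^{-9s}.
\]
Average over $y'$ and apply Markov's inequality.
\end{proof}

The next lemma is the main step. Its proof assigns to each $y$ a random $x_J$ that leans slightly against the field of $y$. Two such pairs almost always gain by exchanging their $y$-parts, so they can rarely both survive.

\begin{lemma}\label{lem:survive}
Let $C$ be a nonterminal cell that is not crowded. For independent uniform $y\in C$ and $x_J\in\{-1,1\}^J$,
\[
\theta:=\Pb(x_J\text{ survives for }y)\le\sqrt2\cdot2^{-s}.
\]
\end{lemma}
\begin{proof}
Let $t=1/1280$, so that $t^2R=s$. Take independent variables $U_i$, $i\in J$, uniform on $[-1,1]$. For every $y\in C$, define $X(y)\in\{-1,1\}^J$ by
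\[
X_i(y)=\begin{cases}1,&U_i\ge t\,w(y)_i,\\-1,&\text{otherwise}.\end{cases}
\]
Let $y,y'$ be uniform in $C$, independent of each other and of $U$. Let $S$ be the event that $X(y)$ survives for $y$, and let $S'$ be the event that $X(y')$ survives for $y'$.

1) \emph{A lower bound on $\Pb(S\cap S')$.} Given $y$, the vector $X(y)$ has a product distribution with density
\[
\rho_y(x_J)=\prod_{i\in J}\big(1-t\,w(y)_ix_i\big)
\]
with respect to the uniform distribution. Since $1-z\ge4^{-z}$ on $[0,1/2]$,
\[
\E_{x_J}\left[\frac1{\rho_y(x_J)}\right]=\prod_{i\in J}\frac1{1-t^2w(y)_i^2}\le4^{t^2R}=2^{2s}.
\]
Let $\chi(x_J,y)$ be the indicator of survival. The Cauchy--Schwarz inequality, under the uniform distribution of $(x_J,y)$, gives
\[
\theta^2=(\E[\chi])^2\le\E[\chi\rho_y]\,\E[1/\rho_y]\le2^{2s}\,\Pb(S).
\]
Given $U$, the events $S$ and $S'$ are independent and equally likely. Therefore
\begin{equation}\label{lower}
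\Pb(S\cap S')=\E\big[\Pb(S\mid U)^2\big]\ge\Pb(S)^2\ge2^{-4s}\theta^4.
\end{equation}

2) \emph{The gain from an exchange.} Put $\delta=w(y')-w(y)$ and
\[
Z=\Delta_J(X(y);y,y')+\Delta_J(X(y');y',y).
\]
The terms containing $h$ cancel. Moreover, $X_i(y)$ is a nonincreasing function of $w(y)_i$. Hence
\[
Z=\ip{X(y)-X(y')}{\delta_J}=\sum_{i\in J}2|\delta_i|\,\mathbf 1\{X_i(y)\ne X_i(y')\}.
\]
Condition on a pair $y,y'$ that is not close. By \eqref{geom},
\[
\norm{\delta_J}^2\ge R/4-4R/B\ge R/5.
\]
The summands of $Z$ are independent and lie in $[0,4]$. The $i$-th indicator has mean $t|\delta_i|/2$, so the conditional mean of $Z$ is
\[
m=t\norm{\delta_J}^2\ge tR/5=256s.
\]
The Chernoff bound for the lower tail of $Z/4$ yields
\begin{equation}\label{chernoff}
\Pb(Z\le128s\mid y,y')\le\Pb(Z\le m/2\mid y,y')\le e^{-m/32}\le2^{-8s}.
\end{equation}

3) \emph{An upper bound on $\Pb(S\cap S')$.} If $S$ and $S'$ both occur, then so does one of the following events:
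\begin{enumerate}
\item[(a)] $y$ and $y'$ are close;
\item[(b)] $y$ and $y'$ are not close, and $Z\le128s$;
\item[(c)] $S$ occurs and $\Delta_J(X(y);y,y')>64s$;
\item[(d)] $S'$ occurs and $\Delta_J(X(y');y',y)>64s$.
\end{enumerate}
Each has probability at most $2^{-8s}$. For (a), this holds because $C$ is not crowded. For (b), it is \eqref{chernoff}. For (c), condition on $(U,y)$, which determines $S$ and $X(y)$. The point $y'$ is still uniform in $C$, so the bound is the definition of survival. Event (d) is symmetric to (c).

Together with \eqref{lower}, this gives $2^{-4s}\theta^4\le4\cdot2^{-8s}$, as claimed.
\end{proof}

\subsection{Properties of the partition}
A point with many close neighbors is likely to be covered at the next level. The following lemma makes this precise.

\begin{lemma}\label{lem:crowd}
For some seed, at most a $2L\cdot2^{-s}$ fraction of $\B_q$ lies in crowded cells.
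\end{lemma}
\begin{proof}
Let $\mu$ be the uniform measure on $\B_q$, and define
\[
p_\ell(y)=\mu\big\{y':\norm{v(y)-v(y')}^2\le\gamma_\ell^2R\big\}.
\]
This quantity does not depend on the seed. Call $y$ \emph{missed} if, for some $1\le\ell\le L$, we have $p_\ell(y)\ge A/K^\ell$ but $y$ is not covered at level $\ell$.

For a random seed, the number of indices $j\le K^\ell$ satisfying \eqref{cover} is a sum of pairwise independent indicators with total mean $K^\ell p_\ell(y)$. By Chebyshev's inequality, it vanishes with probability at most $1/(K^\ell p_\ell(y))$. Thus each $y$ is missed with probability at most $L/A$. Fix a seed for which the set $D$ of missed points has $\mu(D)\le L/A$.

Let $C$ be a cell of level $\ell<L$, and let $y\in C\setminus D$. By Definition~\ref{def:cells}, $y$ is not covered at level $\ell+1$. Hence $p_{\ell+1}(y)<A/K^{\ell+1}$. If $y'\in C$ is close to $y$, then \eqref{geom} gives
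\[
\norm{v(y)-v(y')}^2\le\gamma_\ell^2R/4=\gamma_{\ell+1}^2R.
\]
The fraction of $C$ that is close to $y$ is therefore at most $A/(K^{\ell+1}\mu(C))$. For $y\in C\cap D$, we bound this fraction by $1$. It follows that
\[
\mu(C)\,\pi(C)\le\mu(C\cap D)+\frac{A}{K^{\ell+1}}.
\]
Sum over all nonterminal cells, using \eqref{count} and $K=A^2PB$:
\[
\sum_C\mu(C)\,\pi(C)\le\frac LA+\sum_{\ell=0}^{L-1}K^\ell PB\cdot\frac{A}{K^{\ell+1}}=\frac{2L}{A}=2L\cdot2^{-9s}.
\]
Every crowded cell has $\pi(C)>2^{-8s}$, and the lemma follows.
\end{proof}

\subsection{Running time}\label{sec:time}

\begin{lemma}\label{lem:time}
Under Assumption~\ref{asm}, Algorithm~\ref{alg} runs in time $O^*(2^{k+q-s})$ and polynomial space.
\end{lemma}
\begin{proof}
There are $2^{2q}$ seeds. For each seed and each $y$, we decide whether $C(y)$ is crowded by examining all $2^{2q}$ pairs of points and their labels. The seed is thus found in time $O^*(2^{6q})$. This also covers the construction of $\mathbb F_{2^q}$ by exhaustive search and the tests for first maximizers in terminal cells.

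For each $y$, there are at most $2^{k-3q}+2^{3q}$ tests of Definition~\ref{def:tests}, each of cost $O^*(2^{2q})$. Their total cost is $O^*(2^k+2^{6q})$. Since $6q\le k$, all work other than the evaluations of $F$ takes time $O^*(2^k)$.

It remains to count the evaluations. By \eqref{count}, there are at most $K^{L+1}\le2^{q/2}$ terminal cells, each requiring $2^k$ evaluations. For nonterminal cells, apply Lemma~\ref{lem:exc} to the exceptional assignments. The surviving assignments are bounded by Lemma~\ref{lem:crowd} in crowded cells and by Lemma~\ref{lem:survive} in the others. The total is at most
\[
2^{k+q/2}+\big(1+2L+\sqrt2\big)\,2^{k+q-s}.
\]
Since $s\le q/2$ and $L\le q$, the time bound follows.

The algorithm consists of a bounded number of nested loops. It stores only counters and a bounded number of seeds, labels, points and function values, so its space is polynomial.
\end{proof}

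\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Suppose that the $a_{ij}$ in \eqref{prob} are integers with $\sum_{i<j}|a_{ij}|\le dn$, where $d\ge16$. Then a global maximizer can be found deterministically in polynomial space and time
\[
O^*\Big(2^{\,n-\frac{cn}{\log d\,\log\log d}}\Big).
\]
\end{theorem}
\begin{proof}
We may assume that $n\ge6B+2$. Apply Lemma~\ref{lem:reduce}, and put $\lambda=\lceil\log d\rceil\ge4$. For a small absolute constant $c_1>0$, set
\[
s=\left\lfloor\frac{c_1q}{\lambda\lceil\log\lambda\rceil}\right\rfloor.
\]
If $s=0$, enumeration already meets the claimed bound for small enough $c$. Otherwise, let $L$ be the least positive integer with
\[
4^LR\ge(8\cdot2^\lambda)^2k.
\]
Since $\norm{v(y)}_\infty\le4d$, the second condition of Assumption~\ref{asm} holds.

We check the first condition. For small $c_1$, we have $R\le k$. Since $s\ge1$, we also have $k/R=O(\lambda\log\lambda/c_1)$. The bound $\binom{k+R}{R}\le(2ek/R)^R$ gives
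\[
\log K\le18s+R\log(4ek/R)+\log B=O\big(s(\log\lambda+\log(1/c_1))\big).
\]
Moreover, $L+1=O(\lambda+\log(1/c_1))$. All implied constants are absolute, so
\[
(L+1)\log K=O\big(s\lambda\log\lambda\cdot\log^2(1/c_1)\big)=O\big(c_1\log^2(1/c_1)\,q\big).
\]
This is at most $q/2$ when $c_1$ is small enough.

By Proposition~\ref{prop:correct} and Lemma~\ref{lem:time}, each of the $2^{n-k-q}$ subproblems is solved in time $O^*(2^{k+q-s})$. Solving them one after another takes time $O^*(2^{n-s})$ and polynomial space. Finally, $q=\Omega(n)$ gives $s+1=\Omega(n/(\log d\log\log d))$.
\end{proof}

The loss in Theorem~\ref{thm:main} comes from sharing a budget of $q/2$ bits among $\Theta(\log d)$ scales. It disappears when a bounded number of scales suffices. Write $\norm{M}_2$ for the operator norm of a matrix and $\norm{M}_F$ for its Frobenius norm.

\begin{theorem}\label{thm:stable}
For every $\kappa\in(0,1]$, there is $c_\kappa>0$ with the following property. Suppose that $v(y)=My$ in \eqref{two}, where $M\ne0$ is a rational matrix with $\norm{M}_F^2\ge\kappa q\norm{M}_2^2$. Then \eqref{two} can be solved deterministically in polynomial space and time $O^*(2^{k+q-c_\kappa q})$.

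Consequently, if $(a_{ij})$ has such a $k\times q$ block on disjoint sets of variables, then \eqref{prob} can be solved in polynomial space and time $O^*(2^{n-c_\kappa q})$.
\end{theorem}
\begin{proof}
We use a small-ball bound of Rudelson and Vershynin \cite[Corollary~2.4]{rudelson}. There is an absolute constant $c_0>0$ such that, for uniform $y\in\B_q$ and every $z\in\mathbb R^k$,
\begin{equation}\label{small}
\Pb\big(\norm{My-z}<\tfrac12\norm{M}_F\big)\le2\exp\big(-c_0\norm{M}_F^2/\norm{M}_2^2\big).
\end{equation}

Put $L=\lceil\log(8/\sqrt\kappa)\rceil$ and $s=\lfloor c_\kappa q\rfloor$. As before, we may assume $s\ge1$. Then $\log K=O(c_\kappa\log(1/c_\kappa)\,q)$. For small enough $c_\kappa$, we have
\[
K^{L+1}\le\min\big\{2^{q/2},\,e^{c_0\kappa q/2}\big\}.
\]
Multiply $F$ by a power of two so that $\norm{M}_F/4\le\sqrt R<\norm{M}_F/2$. Then
\[
\norm{My-My'}\le2\sqrt q\,\norm{M}_2\le2\norm{M}_F/\sqrt\kappa\le2^L\sqrt R,
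\]
so Assumption~\ref{asm} holds.

The field of a point in a terminal cell lies within distance $\sqrt R$ of the field of one of $K^L$ centers. By \eqref{small}, the fraction of such points is at most
\[
2K^Le^{-c_0\kappa q}\le2/K\le2^{-s}.
\]
Modify Algorithm~\ref{alg} so that it evaluates $F(x,y)$ for all $x$ and every $y$ in a terminal cell. This adds at most $2^{k+q-s}$ evaluations. By the first statement of Proposition~\ref{prop:correct}, every maximizer is now evaluated. Lemma~\ref{lem:time} gives the time bound. For \eqref{prob}, enumerate the variables outside the two blocks.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{MaxCut and Max-2-SAT}
\begin{corollary}
Consider MaxCut or Max-2-SAT with $n$ variables and nonnegative integer weights of total at most $dn$, where $d\ge16$. It can be solved deterministically in polynomial space and time $O^*(2^{n-cn/(\log d\log\log d)})$. If the total weight is polynomial in $n$, the time is $2^{n-\Omega(n/(\log n\log\log n))}$.
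\end{corollary}
\begin{proof}
Twice the indicator that the edge $ij$ is cut equals $1-x_ix_j$. Four times the indicator that a clause on two distinct variables is satisfied has the form $4-(1\pm x_i)(1\pm x_j)$. A clause on one variable contributes no quadratic term. Hence a multiple of the objective has, up to a constant, the form required by Theorem~\ref{thm:main}.
\end{proof}

\subsection{Linear constraints and Cheeger cuts}
\begin{corollary}\label{cor:constr}
Consider \eqref{prob} with polynomially many additional constraints $Gx=r$. Suppose that all entries of $a$, $b$, $G$ and $r$ are integers bounded by a polynomial in $n$. Then we can find a maximizer, or detect infeasibility, deterministically in polynomial space and time $2^{n-\Omega(n/(\log n\log\log n))}$.
\end{corollary}
\begin{proof}
Let $\sigma=1+2\sum_{i<j}|a_{ij}|+2\sum_i|b_i|$, and maximize $f(x)-\sigma\norm{Gx-r}^2$. An infeasible point pays a penalty of at least $\sigma$, which exceeds $\max f-\min f$. Thus the maximizer is feasible and optimal whenever a feasible point exists. The new coefficients are polynomially bounded integers, so Theorem~\ref{thm:main} applies.
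\end{proof}

For a graph with polynomially bounded nonnegative integer weights, the constraint $\sum_ix_i=2j-n$ gives the minimum weight $\phi_j$ of a cut with $j$ nodes on one side. Minimum bisection is the case $j=\lfloor n/2\rfloor$. The two Cheeger cut problems considered in \cite{mcpg} have optimal values
\[
\min_{1\le j<n}\frac{\phi_j}{\min\{j,n-j\}}\qquad\text{and}\qquad\min_{1\le j<n}\left(\frac{\phi_j}{j}+\frac{\phi_j}{n-j}\right).
\]
All three problems are therefore solved within the bounds of Corollary~\ref{cor:constr}.

\subsection{MIMO detection}
Maximum likelihood detection minimizes $\norm{Hx-r}^2$ over $x\in\B_n$. Let $H\in\mathbb R^{n\times n}$ be the real form of a square channel with independent standard complex Gaussian entries. Since the data are real, we count arithmetic operations and stored real numbers here. The proof of Theorem~\ref{thm:stable} is unchanged in this model.

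\begin{corollary}
There is an absolute constant $\varepsilon>0$ such that, with probability $1-o(1)$ over $H$, maximum likelihood detection can be carried out for every $r\in\mathbb R^n$ with $O^*((2-\varepsilon)^n)$ operations and polynomial storage.
\end{corollary}
\begin{proof}
After scaling, the first $n/2$ columns of $H$ are independent standard Gaussian vectors. Let $q=\lfloor n/(6B+2)\rfloor$, and form $H_1$ and $H_2$ from disjoint sets of $k$ and $q$ of these columns. The corresponding block of coefficients of $-\norm{Hx-r}^2$ is $M=-2H_1^\top H_2$, which does not depend on $r$.

By the standard norm bounds for Gaussian matrices, $\norm{H_1}_2$ and $\norm{H_2}_2$ are $O(\sqrt n)$ with probability $1-o(1)$. Since $k\le n/2$, the smallest singular value of $H_1$ is $\Omega(\sqrt n)$ with the same probability. The projection of $H_2$ onto the column space of $H_1$ has squared Frobenius norm distributed as $\chi^2_{kq}$. Hence, with probability $1-o(1)$,
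\[
\norm{M}_2^2=O(n^2)\qquad\text{and}\qquad\norm{M}_F^2=\Omega(n^3).
\]
Theorem~\ref{thm:stable} applies with an absolute constant $\kappa$.
\end{proof}

\section{Conclusion}\label{sec:con}
A local search filter with suitably chosen neighborhoods yields an exact polynomial-space algorithm for binary quadratic optimization. For polynomially bounded integer weights, it saves $\Omega(n/(\log n\log\log n))$ in the exponent on every instance.

The main remaining question is whether the saving can be made linear. The factor $\log d$ in Theorem~\ref{thm:main} counts the scales, and the factor $\log\log d$ pays for the rounded vector $u$ in a label. A linear saving independent of the weights would include Subset Sum, for which the known polynomial-space improvements use collision search \cite{bansal,chenjin}. It is natural to try to combine that technique with the filter. A second question concerns objectives of higher degree, such as Max-3-SAT. There the interaction between the blocks is no longer linear in $x$, and the coupling in Lemma~\ref{lem:survive} would have to be replaced.

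\begin{thebibliography}{99}
\bibitem{alman} J.~Alman, B.~Li, N.~Pant, K.~Pratt, and R.~Williams, \emph{Finding hypercliques faster than brute force}, arXiv:2611.05082, 2026.
\bibitem{bansal} N.~Bansal, S.~Garg, J.~Nederlof, and N.~Vyas, \emph{Faster space-efficient algorithms for Subset Sum, $k$-Sum, and related problems}, SIAM J. Comput., 47 (2018).
\bibitem{buixuan} B.-M.~Bui-Xuan, J.~A.~Telle, and M.~Vatshelle, \emph{Boolean-width of graphs}, Theoret. Comput. Sci., 412 (2011).
\bibitem{ckr} G.~C\u{a}linescu, H.~Karloff, and Y.~Rabani, \emph{Approximation algorithms for the 0-extension problem}, SIAM J. Comput., 34 (2005).
\bibitem{mcpg} C.~Chen, R.~Chen, T.~Li, R.~Ao, and Z.~Wen, \emph{A Monte Carlo policy gradient method with local search for binary optimization}, arXiv:2307.00783, 2023.
\bibitem{chenjin} L.~Chen, C.~Jin, R.~Williams, and H.~Wu, \emph{Truly low-space element distinctness and subset sum via pseudorandom hash functions}, in Proc. SODA, 2022.
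\bibitem{santhanam} R.~Chen and R.~Santhanam, \emph{Improved algorithms for sparse MAX-SAT and MAX-$k$-CSP}, in Proc. SAT, 2015.
\bibitem{golovnev} A.~Golovnev and K.~Kutzkov, \emph{New exact algorithms for the 2-constraint satisfaction problem}, Theoret. Comput. Sci., 526 (2014).
\bibitem{hirsch} E.~A.~Hirsch, \emph{Worst-case study of local search for MAX-$k$-SAT}, Discrete Appl. Math., 130 (2003).
\bibitem{minty} G.~J.~Minty, \emph{Monotone (nonlinear) operators in Hilbert space}, Duke Math. J., 29 (1962).
\bibitem{ppz} R.~Paturi, P.~Pudl\'ak, and F.~Zane, \emph{Satisfiability coding lemma}, in Proc. FOCS, 1997.
\bibitem{rudelson} M.~Rudelson and R.~Vershynin, \emph{Hanson--Wright inequality and sub-gaussian concentration}, Electron. Commun. Probab., 18 (2013).
\bibitem{scott} A.~D.~Scott and G.~B.~Sorkin, \emph{Linear-programming design and analysis of fast algorithms for Max 2-CSP}, Discrete Optim., 4 (2007).
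\bibitem{semirandom} \emph{Semi-random MAX-$k$-CSP in $(2-\epsilon)^n$ time}, arXiv:2612.10895, 2026.
\bibitem{williams} R.~Williams, \emph{A new algorithm for optimal 2-constraint satisfaction and its implications}, Theoret. Comput. Sci., 348 (2005).
\bibitem{woeginger} G.~J.~Woeginger, \emph{Open problems around exact algorithms}, Discrete Appl. Math., 156 (2008).
\end{thebibliography}

\end{document}
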